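# The irreducible serial time of parallel SMC and MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel sequential Monte Carlo (SMC$_\parallel$) and Markov chain Monte Carlo (MCMC$_\parallel$) are observed to fail when the individual runs are too short, and adding workers does not repair them. We prove that this limitation applies to every method which sees the posterior only through log-density and gradient evaluations and whose workers exchange few bits, whatever post-processing is used.

For $K\to\infty$ independent copies of a model with finite expected information gain, plus a bounded perturbation, we find the exact threshold. The number of independent workers of depth $T$ that is necessary and sufficient is $\exp(K\mathcal E(T)+o(K))$, where $\mathcal E(T)$ is the least expected Kullback–Leibler error of a *serial* sampler with $T$ evaluations. Resampling and messages are worth at most the bits they convey.

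For smooth strongly log-concave posteriors on $\mathbb R^d$, the least time $T$ in which $P\ge100$ non-communicating workers can estimate a smooth expectation lies between the serial sampling times in dimensions of order $d/\log(PT)$ and $d$. These times refer to least favourable distributions of targets, and the condition number changes by an arbitrarily small amount. Finally, on a fixed well-conditioned log-concave class, a wall-clock time bounded in $d$ is possible if and only if $P$ is exponential in $d$, with or without communication.

## 1 Introduction

Bayesian deep learning quantifies uncertainty by averaging predictions over a posterior distribution. Consistent Monte Carlo methods do this accurately but slowly, and it is natural to hope that parallel hardware will remove the delay.

Write the posterior as $\pi\propto e^{-V}$ on $\mathbb R^d$, and let $\pi(\varphi)$ be the expectation of a quantity of interest $\varphi$. Time is measured in *epochs*, meaning evaluations of $(V,\nabla V)$. Liang et al. [1] compared independent chains (MCMC$_\parallel$) with independent SMC samplers weighted by their evidence estimates (SMC$_\parallel$). The two methods behaved alike. Below a certain serial time, which they call $t_{\sf irr}$, both settled on a wrong answer as workers were added. They also expressed the hope for guarantees with run lengths and population sizes constant in $d$. The present work asks whether $t_{\sf irr}$ belongs to these two algorithms or to the problem itself.

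Parallel MCMC must pay for burn-in on every chain [2]. Couplings remove the bias at the price of a random completion time [3, 4]. For multi-proposal chains with random-walk proposals on log-concave targets, the gain is only logarithmic in the number of proposals [5].

SMC samplers [6], annealed importance sampling (AIS) [7] and island methods [8, 9] correct short runs by weighting and selection. Their scaling with dimension is commonly studied on product targets [10]. For a fixed proposal $\mu$, Chatterjee and Diaconis [11] showed that importance sampling needs about $e^{\mathrm{KL}(\pi\|\mu)}$ draws. Each of these results concerns a prescribed kind of algorithm.

With unrestricted communication, well-conditioned log-concave targets can be sampled in polylogarithmically many rounds [12]. Round lower bounds for sampling are known at very high accuracy [13], and Dogariu [14] proves that $\Omega(\log d)$ rounds are needed with polynomially many workers. For condition number $\kappa$ and large $d$, the serial complexity is $\Omega(\sqrt\kappa\log d)$ [15], and it is $d^{o(1)}$ when $\kappa=2$ [16]. We know of no earlier theorem that converts a general serial sampling lower bound into a lower bound for parallel estimation.

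The contributions are as follows:

- **(a)** The exact exchange rate between workers and serial time for perturbed product models, over all methods with limited communication (Theorem 3.1). A finite-size version gives bounds of matching order for Gaussians in high dimension (Theorem 3.2, Corollary 3.3).
- **(b)** A two-sided comparison of parallel estimation with serial sampling for smooth strongly log-concave posteriors (Theorem 4.1), and a lower bound which allows several unrestricted synchronizations (Theorem 4.3).
- **(c)** A characterization of when the wall-clock time can be constant in $d$ on a well-conditioned log-concave class (Corollary 4.5).

The proofs borrow three ideas. Lemma A.3 is a minimax argument in the spirit of hard-core lemmas [17] and of the duality between reverse information projections and e-variables [18]. Lemma A.4, and the counting of communicated bits, follow the product and help-bit theorems for decision trees [19, 20]. Hiding information where an algorithm does not look is standard in parallel optimization [21, 22]. Here the hiding place is the typical set of the posterior, and it is built from the minimax solution.

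## 2 Setup and Algorithms

Throughout, $c,C>0$ are universal constants which may change from line to line.

**A model** on $\mathbb R^k$ is a random potential $V_\omega$, $\omega\sim\nu$, with posterior $\pi_\omega\propto e^{-V_\omega}$. One may think of $\omega$ as the data set. Algorithms know the model, but learn about $\omega$ only through epochs. All other computation is free.

**A serial sampler** with $T$ epochs uses a random seed to choose at most $T$ evaluation points adaptively, and then outputs a point. Let $\mu_\omega$ be the law of the output given $\omega$. Let $\mathcal G(a,M)$ be the set of $C^1$ functions with $|g|\le a$, $|\nabla g|\le M$ and $M$-Lipschitz gradient. With infima taken over all $T$-epoch samplers, define
$$
\mathcal E(T)=\inf \mathbb E\,\mathrm{KL}(\pi_\omega\|\mu_\omega),\qquad
e_{\sf TV}(T)=\inf \mathbb E\,\mathrm{TV}(\pi_\omega,\mu_\omega),
$$
$$
e_{\sf sm}(T)=\inf\mathbb E\sup_{g\in\mathcal G(1,1)}\big[\pi_\omega(g)-\mu_\omega(g)\big].
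$$

**A parallel method** is a randomized algorithm which performs finitely many epochs and returns an estimate $\hat\varphi$, possibly with some particles. The estimate may be *any* function of the seed and of all the answers. This allows importance weights, control variates and fitted surrogates. Its *error* is $\mathbb E|\hat\varphi-\pi(\varphi)|$, averaged over the seed and the target.

**Definition 2.1.** A method has *depth* $T$ and *branching* $B$ if there is a fixed list of at most $e^B$ serial $T$-epoch samplers, driven by the seed of the method, with the following property. For every target and seed, each point that the method evaluates or returns as a particle is the output of a sampler on the list.

**MCMC$_\parallel$** with $P$ chains of $T$ epochs has depth $T$ and $B=\log(P(T+1))$: list every chain, stopped at every time. The same holds for any $P$ non-communicating workers, even if they share random numbers. If everything a worker receives from the others is determined by a string of $b$ bits, list every string too. This adds $b\log2$.

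**SMC$_\parallel$** with $P$ islands of $N$ particles, at most $J$ resampling steps and wall-clock time $T$ has depth $T$ and
$$
B=\log(P(T+1))+(J+1)\log N+b\log 2. \tag{1}
$$
Here $b$ bits encode the adaptively chosen temperatures, step sizes and run lengths of an island. To see this, place the mutation noise of every particle slot and stage in the seed. Given the island, the $J+1$ slots of an ancestral line and the tuning string, a serial sampler reproduces that line. A monolithic SMC sampler is the case $P=1$.

**A method with $R$ stages** may also synchronize $R-1$ times. Each stage must satisfy Definition 2.1, but its list may use the complete record of the earlier stages. In particular, $R$ rounds of $P$ freely communicating workers form $R$ stages of depth $0$ and branching $\log P$.

## 3 Comparison of serial and parallel methods

Take a model on $\mathbb R^k$, which may be multimodal or non-smooth. Its *$K$-fold problem* has potential
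$$
W(\theta,z)=\sum_{i=1}^K V_{\omega_i}(\theta_i)+\frac{z^2}{2}+H(\theta,z),\qquad |H|\le C_0, \tag{2}
$$
with $\omega_1,\dots,\omega_K$ independent and $z\in\mathbb R$. The perturbation $H$ is an unknown $C^1$ function which may depend on the $\omega_i$, and $C_0$ is a large universal constant. An epoch returns the value and gradient of each summand. Without $H$, the final processor could bypass Monte Carlo by learning each $k$-dimensional factor separately.

**The main result** needs only measurability and a finite expected information gain. The precise assumptions and all proofs are in Appendix A.

**Theorem 3.1.** *Under Assumptions A.1 and A.2, fix $T\ge0$ and $r>0$, and let $K\to\infty$.*

1. *If $r>\mathcal E(T)$, there is a method of depth $T$ and branching $rK$ whose error tends to $0$, uniformly in $H$ and in $|\varphi|\le1$. It is a weighted average over independent workers, each using $T$ epochs and one more for its weight.*
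2. *If $r<\mathcal E(T)$, there is a random $H$ such that, for all large $K$, every method of depth $T$ and branching $rK$ has error at least $0.9$ for $\varphi=\tanh z$.*
3. *If $r<\mathcal E(T)$ and $H=0$, there is a set $\mathcal T$, depending only on the target, with $\mathbb E\,\pi(\mathcal T)\to1$. The probability that such a method has a particle in $\mathcal T$ tends to $0$.*

The constant estimate $0$ has error at most $1$, so the failure in part 2 is almost complete. The sampler behind $\mathcal E(T)$ works on a single copy. Coordinating the copies, the workers or their random numbers therefore does not improve the exponent.

**A finite-size version** has constants that do not depend on the model.

**Theorem 3.2.** *Under Assumption A.1, suppose $e_{\sf TV}(T)>\varepsilon>0$. For the target $\pi=\bigotimes_{i\le K}\pi_{\omega_i}$ there is a set $\mathcal T$, depending only on the target, such that every method of depth $T$ and branching $B$ satisfies*
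$$
\mathbb E\,\pi(\mathcal T)\ge1-e^{-K\varepsilon^2/128},\qquad
\mathbb P(\text{some particle lies in }\mathcal T)\le e^{B-K\varepsilon^2/8}.
$$

If no particle lies in $\mathcal T$, every choice of weights estimates its probability as $0$.

**Example.** For Gaussian posteriors the trade-off is explicit.

**Corollary 3.3.** *Consider targets $\mathcal N(0,A^{-1})$ on $\mathbb R^d$ with $I\preceq A\preceq\kappa I$ and $\kappa\ge C$. Put $k=\lfloor cd/(B+1)\rfloor$.*

1. *Suppose that $T<c\min\{\sqrt\kappa,k\}$, or that $k\ge\kappa^6$ and $T<c\sqrt\kappa\log k$. For some law of $A$ there is a set of mean posterior probability at least $0.99$ in which a method of depth $T$ and branching $B$ places a particle with probability at most $0.01$.*
2. *If $C\le\log P\le d$, a weighted average over $P$ independent workers with $C\sqrt\kappa\log(\kappa d/\log P)$ epochs each has error at most $0.1$ for every $|\varphi|\le1$.*

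When $B\asymp\log P$ and $k\ge\kappa^6$, the optimal time for weighted particles thus has order $\sqrt\kappa\log(d/\log P)$. The restriction on communication matters here: $d$ workers can read off $A$ in one epoch and then share it.

## 4 Parallel SMC and MCMC on log-concave posteriors

Let $\mathcal V_d(\alpha,\beta)$ be the class of potentials on $\mathbb R^d$ with Lipschitz gradient, $V(0)=0$, $\nabla V(0)=0$, and $\alpha I\preceq\nabla^2V\preceq\beta I$ almost everywhere. The mode is therefore known. For a class $\mathcal V$, define two times.

- $t_{\sf ser}(\mathcal V,\varepsilon)$ is the least $T$ such that $e_{\sf sm}(T)\le\varepsilon$ for every model with values in $\mathcal V$.
- $t_{\sf irr}(\mathcal V,B)$ is the least $T$ such that, for every such model and every $\varphi\in\mathcal G(1,1)$, some method of depth $T$ and branching $B$ has error at most $1/4$.

**Theorem 4.1.** *For each $\eta\in(0,1/2]$ there is a constant $C_\eta$ with the following property. Let $\kappa\ge1$, $\varepsilon\in(0,1]$, $d\ge C_\eta k(B+1)/\varepsilon^2$ and $\mathcal V=\mathcal V_d(1-\eta,\kappa+\eta)$. Then*
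$$
t_{\sf ser}\big(\mathcal V_k(1,\kappa),\varepsilon\big)\ \le\ t_{\sf irr}(\mathcal V,B)\ \le\ t_{\sf ser}(\mathcal V,1/10).
$$
*The upper bound uses $100$ independent chains, and holds when $B$ is large enough to allow them. At any depth below the lower bound, some model forces error at least $0.9$ for $\varphi=\tanh z$, where $z$ is one coordinate.*

Take $\varepsilon=1/10$. Up to the change $\eta$ in conditioning, parallelism can at best divide the dimension by $O(B+1)$. The theorem also shows that estimating one known smooth function of one coordinate is as hard as sampling a whole posterior in the reduced dimension.

**Corollary 4.2.** *If $\kappa\ge C$ and $d/(B+1)\ge\kappa^{C}$, then*
$$
t_{\sf irr}\big(\mathcal V_d(\tfrac12,\kappa+\tfrac12),B\big)\ge c\sqrt\kappa\,\log\frac d{B+1}.
$$

**Synchronization.** Pilot runs and cross-chain adaptation of a preconditioner exchange whole vectors. A bounded number of such exchanges weakens the lower bound only by a polynomial change of dimension and a constant factor in the condition number.

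**Theorem 4.3.** *Let $\kappa\ge1$, $\varepsilon\in(0,1]$, $R\ge1$ and $T<t_{\sf ser}(\mathcal V_k(1,\kappa),\varepsilon)$. Suppose*
$$
d\ge(C\kappa^2k/\varepsilon^2)^R\,(B+1).
$$
*There is a model with values in $\mathcal V_d(1/2,30\kappa)$ on which every method with $R$ stages, each of depth $T$ and branching $B$, has error at least $0.9$ for $\varphi=\tanh z$.*

**Run lengths constant in $d$.** Exponentially many workers do suffice. We use AIS with uncorrected Hamiltonian moves [23, 24].

**Proposition 4.4.** *Let $V\in\mathcal V_d(1,\kappa)$, $J\ge C\kappa^2$, $P\ge2$ and $|\varphi|\le1$. The weighted average of $P$ independent AIS runs, with $J^3+1$ epochs each, has error at most*
$$
2P^{-1/4}+\frac{C\kappa^3d/J+8}{\log P}.
$$

**Corollary 4.5.** *Consider $P=P(d)$ workers, targets in $\mathcal V_d(1/2,60)$ and $\varphi\in\mathcal G(1,1)$. Error at most $1/4$ can be guaranteed for all large $d$, in a wall-clock time bounded independently of $d$, if and only if $\liminf_{d}d^{-1}\log P>0$. Necessity holds under unrestricted communication, and sufficiency needs none.*

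**What this means for SMC$_\parallel$ and MCMC$_\parallel$.** Suppose that $T$ epochs are too few for every serial sampler on one copy of a model, so that $\mathcal E(T)>0$. By (1), both methods fail on the $K$-fold problem unless $\log P+(J+1)\log N+b$ is of order $K$. In the exponent, an island counts for at most $2^bN^{J+1}$ independent workers. With subexponential populations and $o(K)$ tuning bits, neither weighting nor resampling compensates for short runs. This is consistent with the common plateau reported in [1].

## 5 Further Directions

Questions left open include:

- Evaluating $\mathcal E(T)$ for regression and network models.
- Finding the exact exponent for resampling alone. Formula (1) treats every selection as an arbitrary message, which may overstate its value.
- Deciding whether the reduction of $d$ to $d/\log P$ can be attained on the whole log-concave class.

### 5.1 Discussion of Limitations

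The lower bounds concern algorithms which use the posterior only through epochs, and the hard posteriors are assembled from independent copies. They do not determine $t_{\sf irr}$ for a given network. They are compatible with width-independent bounds at fixed data, such as [25].

The time $t_{\sf ser}$ is defined through least favourable distributions. It is at most the worst-case query complexity, and we do not prove that the two are equal.

The bounds are empty once $B$ is of order $d$. Ensemble moves which exchange vectors at every step are covered only by Theorem 4.3 and Corollary 4.5. The upper bounds count epochs and ignore other arithmetic.

## 6 Conclusion

For the posteriors studied here, the irreducible time belongs to the problem and is governed by the best serial sampler. Workers, resampling and short messages enter only through the logarithmic quantity $B$. Removing the barrier requires exponentially many particles or the exchange of an amount of information that grows with the dimension.

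## A Theoretical results

### A.1 Assumptions and Lemmas

**Assumption A.1.** The variable $\omega$ takes values in a standard Borel space. The functions $V_\omega(\theta)$ and $\nabla V_\omega(\theta)$ are finite and jointly measurable, and $e^{-V_\omega}$ is integrable. For non-smooth $V_\omega$, any measurable substitute for the gradient is allowed. Algorithms are measurable, and seeds are independent of the target.

This assumption is in force for every model. The next one is used only for Theorem 3.1.

**Assumption A.2.** There is a positive probability density $\pi_0$, such as the prior, with $\mathbb E\,\mathrm{KL}(\pi_\omega\|\pi_0)<\infty$.

An *$(a,M,r)$-witness* is a jointly measurable family $g_\omega\in\mathcal G(a,M)$ such that, with $m=\mathbb E\,\pi_\omega(g_\omega)$,
$$
\mathbb E\,\mu_\omega(e^{g_\omega})\le e^{m-r}\quad\text{for every $T$-epoch sampler.}
$$
It is a single test which separates the posterior from all short runs at once.

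**Lemma A.3 (Witnesses).** *Let $\varepsilon\in(0,1]$.*

1. *Under Assumption A.2, if $r<\mathcal E(T)$, an $(a,M,r)$-witness exists for some $a,M$.*
2. *If $e_{\sf TV}(T)>\varepsilon$, an $(\varepsilon/2,M,\varepsilon^2/4)$-witness exists for some $M$.*
3. *If $e_{\sf sm}(T)>\varepsilon$, an $(\varepsilon/2,\varepsilon/2,\varepsilon^2/4)$-witness exists.*

A *joint sampler* works on $K$ independent copies. In each of $T$ epochs it chooses one point per copy, using all earlier answers, and receives all $K$ answers. It then outputs $\theta=(\theta_1,\dots,\theta_K)$.

**Lemma A.4 (Products).** *For bounded measurable $g$ and every joint sampler,*
$$
\mathbb E\exp\sum_{i=1}^Kg_{\omega_i}(\theta_i)\le\Big(\sup\mathbb E\,\mu_\omega(e^{g_\omega})\Big)^K,
$$
*where the supremum is over $T$-epoch samplers for one copy.*

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[-1/2,\infty)$. Given a witness and $\delta>0$, define
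$$
S(\theta)=\frac1K\sum_{i=1}^Kg_{\omega_i}(\theta_i)-m,\qquad \mathcal T=\{S>-\delta\},\qquad \tau=\psi(S/\delta).
$$
We call $\tau$ a *gate*. Both $\tau$ and $\nabla\tau$ vanish outside $\mathcal T$.

**Lemma A.5 (Gates).** *The output of a joint sampler lies in $\mathcal T$ with probability at most $e^{-K(r-\delta)}$, while*
$$
\mathbb E\Big[\big(\textstyle\bigotimes_i\pi_{\omega_i}\big)(\tau\ne1)\Big]\le e^{-K\delta^2/(8a^2)}.
$$
*For $a=\varepsilon/2\le1/2$, $r=\varepsilon^2/4$ and $\delta=\varepsilon^2/8$, these bounds are $e^{-K\varepsilon^2/8}$ and $e^{-K\varepsilon^2/128}$. If also $M=\varepsilon/2$, then $|\nabla\tau|^2+\|\nabla^2\tau\|\le C/(K\varepsilon^2)$ almost everywhere.*

The last lemma is the truncation bound of [11].

**Lemma A.6 (Weights).** *Let $w=d\mathbb Q/d\mathbb P$ and $|\varphi|\le1$. For every $u>0$, self-normalized importance sampling with $P\ge2$ draws from $\mathbb P$ estimates $\mathbb Q(\varphi)$ with mean absolute error at most $2\sqrt{u/P}+4\,\mathbb Q(w>u)$. In particular, the error is at most*
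$$
2P^{-1/4}+8\,\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+1}{\log P}.
$$

### A.2 Proof relating to Lemma A.3

**Minimax.** Fix $a,M$. Let $\mathcal W$ be the set of jointly measurable families $g_\omega\in\mathcal G(a,M)$, regarded as a subset of $L^2(\nu\otimes\mathcal N(0,I))$. For a sampler with output laws $\mu$, put
$$
F(g,\mu)=\mathbb E\big[\pi_\omega(g_\omega)-\mu_\omega(e^{g_\omega})\big]+1.
$$
Suppose a sequence in $\mathcal W$ converges in norm. Along a subsequence, it converges in $L^2(\mathcal N(0,I))$ for almost every $\omega$. By Arzelà–Ascoli this convergence is locally uniform, with limit in $\mathcal G(a,M)$. Hence $\mathcal W$ is closed, and $F(\cdot,\mu)$ is well defined and norm continuous by dominated convergence.

The set $\mathcal W$ is also bounded and convex, so it is weakly compact. The function $F(\cdot,\mu)$ is concave, so it is weakly upper semicontinuous. Mixtures of $T$-epoch samplers are $T$-epoch samplers, and $F$ is affine in $\mu$. These are the hypotheses of Fan's minimax theorem [26], which requires compactness on one side only. It gives
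$$
\max_g\inf_\mu F=\inf_\mu\max_gF.
$$
If $\inf_\mu F(g,\mu)\ge r$, then $\mathbb E\,\mu_\omega(e^{g_\omega})\le1+m-r\le e^{m-r}$ for every sampler. It therefore suffices to find, *for each sampler separately*, a $g\in\mathcal W$ with $F(g,\mu)\ge r$, where $a,M$ do not depend on the sampler.

**Part 3.** Choose $f_\omega$ measurably from a countable dense subset of $\mathcal G(1,1)$ so that $\mathbb E(\pi_\omega-\mu_\omega)(f_\omega)\ge\varepsilon$. Put $g=\varepsilon f/2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $F\ge\varepsilon^2/2-\varepsilon^2/4=\varepsilon^2/4$.

**Part 2.** Let $\gamma_\sigma=\mathcal N(0,\sigma^2I)$ with $\sigma\le1$. Let $f_\omega$ be the convolution of $\gamma_\sigma$ with the indicator of the set where the density of $\pi_\omega$ exceeds that of $\mu_\omega*\gamma_\sigma$. Differentiating the Gaussian kernel shows that $f_\omega\in\mathcal G(1,\sigma^{-2})$. Adding noise to the output costs no epoch, so
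$$
\mathbb E(\pi_\omega-\mu_\omega)(f_\omega)\ge e_{\sf TV}(T)-\mathbb E\,\mathrm{TV}(\pi_\omega,\pi_\omega*\gamma_\sigma). \tag{3}
$$
The last term does not depend on the sampler and tends to $0$ with $\sigma$. Fix $\sigma$ so that the right side is at least $\varepsilon$, and take $g=\varepsilon f/2$ as before.

**Part 1.** Fix $\delta\in(0,1/2]$. Partition $\mathbb R^k$ into $n$ cells: the dyadic cubes of side $2^{-j}$ in $[-2^j,2^j)^k$, and the complement of their union. Let $p,p_0,q$ be the vectors of cell probabilities under $\pi_\omega,\pi_0,\mu_\omega$.

The *cell version* of a sampler keeps only the cell of its output. With probability $\delta$ it replaces this cell by a uniformly chosen one. It then draws from $\pi_0$ conditioned on the cell. Its law $\mu'_\omega$ has cell probabilities $q'=(1-\delta)q+\delta/n$, and
$$
\mathrm{KL}(\pi_\omega\|\mu'_\omega)=\mathrm{KL}(p\|q')+\big[\mathrm{KL}(\pi_\omega\|\pi_0)-\mathrm{KL}(p\|p_0)\big].
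$$
The bracket decreases to $0$ as $j\to\infty$, and is dominated by Assumption A.2. Fix $j$ so that its mean is at most $\delta$. For every sampler we then have
$$
\mathcal E(T)\le\mathbb E\,\mathrm{KL}(\pi_\omega\|\mu'_\omega)\le\mathbb E\,\mathrm{KL}(p\|q')+\delta\le\mathbb E\,\mathrm{KL}(\pi_\omega\|\mu_\omega)+3\delta. \tag{4}
$$
The last step uses $q'\ge(1-\delta)q$ and data processing.

For a cell $l$, put $u_l=\log\max\{p_l/q'_l,\delta\}$, which lies in $[\log\delta,\log(n/\delta)]$. Let $\chi_l$ be a smooth $[0,1]$-valued function with compact support in the interior of that cell, and set
$$
g_\omega=\log\delta+\sum_l(u_l-\log\delta)\chi_l.
$$
Cell boundaries are null and the $u_l$ are uniformly bounded. We can therefore choose the $\chi_l$, independently of the sampler, so that
$$
\mathbb E\,\pi_\omega(g_\omega)\ge\mathbb E\sum_lp_lu_l-\delta\ge\mathbb E\,\mathrm{KL}(p\|q')-\delta\ge\mathcal E(T)-2\delta.
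$$
Also $\mu_\omega(e^{g_\omega})\le\sum_lq_l(p_l/q'_l+\delta)\le1+3\delta$. Hence $F\ge\mathcal E(T)-5\delta$, which is at least $r$ for small $\delta$. The bounds on $g$ and its derivatives do not depend on the sampler. ∎

### A.3 Proof relating to Lemma A.4

By conditioning on the seed, assume that the joint sampler is deterministic. Regard its output as a last query, number $T+1$, whose answer in copy $i$ is $\omega_i$ itself. Let $Y_{t,i}$ be answer $t$ in copy $i$. Let $X_{t,i}$ consist of the first $t$ queries and the first $t-1$ answers in that copy. Write $X_t,Y_t$ for the collections over all copies.

For one copy, define the Bayes update recursively, starting from $\nu$. Given the current law of $\omega$ and a query, disintegrate the joint law of the answer and $\omega$. This gives an answer kernel $p_t(\cdot\mid X_{t,i})$ and an updated law of $\omega$. On standard Borel spaces both can be chosen jointly measurable. Neither depends on how queries are selected.

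Let $\mathbb P$ be the law of the joint run. We claim that, given $X_t$, the $\omega_i$ are independent with these updated laws. If this holds at time $t$, the pairs $(\omega_i,Y_{t,i})$ are conditionally independent. Conditioning on $Y_t$ then updates each factor separately, and the next queries are functions of the record. The claim follows by induction, and gives
$$
\mathbb P(Y_t\in\cdot\mid X_t)=\bigotimes_ip_t(\cdot\mid X_{t,i}).
$$

Let $G=\sum_ig_{\omega_i}(\theta_i)$ and $d\mathbb Q\propto e^G\,d\mathbb P$. Let $\mathbb Q_i$ be the marginal law under $\mathbb Q$ of the record of copy $i$. Define a sampler for one copy which draws each query, and its output, from the $\mathbb Q_i$-conditional law given its own past. It uses $T$ epochs. Let $\mathbb P_i$ be the law of its record when $\omega\sim\nu$. Then
$$
\begin{aligned}
\mathrm{KL}(\mathbb Q\|\mathbb P)
&=\sum_t\mathbb E_{\mathbb Q}\,\mathrm{KL}\Big(\mathbb Q(Y_t\in\cdot\mid X_t)\,\Big\|\,\bigotimes_ip_t(\cdot\mid X_{t,i})\Big)\\
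&\ge\sum_{t,i}\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q(Y_{t,i}\in\cdot\mid X_t)\,\big\|\,p_t(\cdot\mid X_{t,i})\big)\\
&\ge\sum_{t,i}\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q(Y_{t,i}\in\cdot\mid X_{t,i})\,\big\|\,p_t(\cdot\mid X_{t,i})\big)
=\sum_i\mathrm{KL}(\mathbb Q_i\|\mathbb P_i).
\end{aligned}
$$
The equalities are the chain rule, to which the query kernels contribute nothing. The first inequality is superadditivity of relative entropy against a product measure, and the second is convexity. The Gibbs variational principle now gives
$$
\log\mathbb E_{\mathbb P}e^G=\mathbb E_{\mathbb Q}G-\mathrm{KL}(\mathbb Q\|\mathbb P)
\le\sum_i\big[\mathbb E_{\mathbb Q_i}g-\mathrm{KL}(\mathbb Q_i\|\mathbb P_i)\big]
\le\sum_i\log\mathbb E_{\mathbb P_i}e^{g}.
$$
Each term on the right is at most the logarithm of the supremum. ∎

### A.4 Proofs relating to Lemmas A.5 and A.6

**Lemma A.5.** At the output of a joint sampler, Lemma A.4 gives $\mathbb Ee^{KS}\le e^{-Kr}$. Markov's inequality gives the first bound.

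If instead $\theta_i\sim\pi_{\omega_i}$ independently, the terms $g_{\omega_i}(\theta_i)$ are i.i.d. in $[-a,a]$ with mean $m$. The event $\tau\ne1$ implies $S<-\delta/2$, so Hoeffding's inequality gives the second bound.

Finally, $|\nabla S|\le M/\sqrt K$. The Hessian of $S$ is block diagonal, so $\|\nabla^2S\|\le M/K$. The chain rule gives the derivative bounds. ∎

**Lemma A.6.** Let $I(\varphi)$ be the sample mean of $w\varphi$, and let $\hat\varphi=I(\varphi)/I(1)$, with $0/0=0$. Since $|\hat\varphi|\le1$,
$$
|\hat\varphi-\mathbb Q(\varphi)|\le|I(\varphi)-\mathbb Q(\varphi)|+|I(1)-1|.
$$
Split $w=w1_{w\le u}+w1_{w>u}$. The first part has second moment at most $u$, and the second has mean $\mathbb Q(w>u)$. Each term on the right therefore has mean at most $\sqrt{u/P}+2\mathbb Q(w>u)$.

For the last claim take $u=\sqrt P$, and apply Markov's inequality with $\mathbb E_{\mathbb Q}(\log w)_+\le\mathrm{KL}(\mathbb Q\|\mathbb P)+1$. ∎

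### A.5 Proof relating to Theorems 3.1 and 3.2

**Missing the typical set.** Each sampler on the list of Definition 2.1 is a joint sampler for the product target. Theorem 3.2 follows from Lemma A.3(2), Lemma A.5 and a union bound over the list.

For Theorem 3.1(3), take a witness of rate $r'\in(r,\mathcal E(T))$ and put $\delta=(r'-r)/2$. When $H=0$, the probability that some listed output lies in $\mathcal T$ is at most
$$
e^{rK-(r'-\delta)K}=e^{-\delta K}. \tag{5}
$$
Lemma A.5 also gives $\mathbb E\,\pi(\mathcal T)\to1$.

**A hidden sign.** Let $h(z)=3\Lambda\tanh(z/\Lambda)$, so that $|h|\le3\Lambda$, $|h'|\le3$ and $|h''|\le3/\Lambda$. As $\Lambda\to\infty$, the law proportional to $e^{-z^2/2+h(z)}$ tends to $\mathcal N(3,1)$. Under that limit, $\mathbb E\tanh z\ge1-2\mathbb Ee^{-2z}=1-2e^{-4}>0.96$. We always take $\Lambda$ large enough that the mean of $\tanh z$ is at least $0.95$.

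Let $s$ be an independent uniform sign. Suppose that the potential involves $z$ and $s$ only through $z^2/2-s\tau(\theta)h(z)$, and put $\zeta=\mathbb E\,\pi(\tau\ne1)$. Suppose also that, outside an event of probability $\zeta'$, the estimate equals a random variable independent of $s$. Clip both to $[-1,1]$, which does not increase the error. For $\varphi=\tanh z$, oddness of $h$ gives
$$
\mathbb E|\hat\varphi-\pi(\varphi)|\ge\mathbb E[s\,\pi(\varphi)]-\mathbb E[s\,\hat\varphi]\ge0.95-2\zeta-2\zeta'. \tag{6}
$$

**Theorem 3.1(2).** Use the gate from (5), take $C_0\ge3\Lambda$, and set $H=-s\tau h$. Since $|H|\le C_0$, Lemma A.5 gives $\zeta\le e^{2C_0}e^{-K\delta^2/(8a^2)}\to0$.

Outside $\mathcal T$, the value and gradient of $H$ vanish. If the run with $H=0$ makes no query in $\mathcal T$, the true run is therefore identical to it, query by query. The run with $H=0$ is independent of $s$, so $\zeta'\le e^{-\delta K}$ by (5). Now apply (6).

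**Theorem 3.1(1).** Fix $r''\in(\mathcal E(T),r)$. By (4), there is a cell version with $\mathbb E\,\mathrm{KL}(\pi_\omega\|\mu'_\omega)<r''$. Take $P=\lfloor e^{rK}/(T+1)\rfloor$ workers. Each runs this sampler independently and simultaneously on all $K$ copies, draws $z\sim\mathcal N(0,1)$, and evaluates $W$ at the result. The depth is $T$ and the branching is at most $rK$.

The exact density ratio satisfies $w\le e^{2C_0}\prod_i(\pi_{\omega_i}/\mu'_{\omega_i})(\theta_i)$. The target is at most $e^{2C_0}$ times the unperturbed target. Under the unperturbed target, averaged over the $\omega_i$, the logarithms of the $K$ factors are i.i.d. and integrable, with mean below $r''$. The law of large numbers gives $\mathbb E\,\pi(w>e^{r''K})\to0$, uniformly in $H$. Lemma A.6 with $u=e^{r''K}$ shows that the error with exact weights tends to $0$.

Up to a common constant, the only unknown factors in these weights are the cell probabilities $q'_{i,l}\ge\delta/n$ of each copy. Replace them by their frequencies among the $P$ outputs. By Chebyshev's inequality and a union bound, all $Kn$ relative errors are at most $K^{-2}$, except with probability at most $n^2K^5/(\delta P)\to0$. Every weight then changes by a factor $1+O(1/K)$, and the estimate changes by $O(1/K)$. ∎

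### A.6 Proof relating to Theorems 4.1 and 4.3

For the upper bound in Theorem 4.1, take a serial sampler whose mean error over $\mathcal G(1,1)$ is at most $0.11$. The average of $100$ independent outputs has error at most $0.21$.

We prove the lower bounds together. Theorem 4.1 is the case $R=1$. For Theorem 4.3, take $\eta=1/4$.

Since $T<t_{\sf ser}(\mathcal V_k(1,\kappa),\varepsilon)$, some model in that class has $e_{\sf sm}(T)>\varepsilon$. Take its witness from Lemma A.3(3), and put $\delta=\varepsilon^2/8$. Take $h$ as in Section A.5, with $3/\Lambda\le\eta/2$.

**Construction.** Let $C_1$ be a large universal constant, and let $C_2$ be large depending on $\eta$. Put
$$
K_R=\lceil C_2R(B+1)/\varepsilon^2\rceil,\qquad K_{\ell-1}=\lceil C_1\kappa^2k/\varepsilon^2\rceil K_\ell,\qquad n_\ell=\varepsilon^2K_\ell,\qquad A_\ell=2\kappa kK_\ell.
$$
Then
$$
n_{\ell-1}\ge C_1\kappa A_\ell/2,\qquad n_{\ell-1}\ge2n_\ell,\qquad n_R\ge C_2R(B+1). \tag{7}
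$$

Level $\ell\in\{1,\dots,R\}$ consists of $K_\ell$ fresh independent copies of the model. Let $x_\ell\in\mathbb R^{kK_\ell}$ be its coordinates and $U_\ell(x_\ell)$ the sum of its potentials. Let $\tau_\ell(x_\ell)$ and $\mathcal T_\ell$ be its gate and the associated set.

Fix a smooth concave $\rho$ with $\rho(u)=u$ for $u\le1$, $\rho$ constant for $u\ge3$, and $|\rho''|\le1$. Define
$$
D_\ell=\kappa|x_\ell|^2-U_\ell,\qquad G_\ell=A_\ell\,\rho(D_\ell/A_\ell).
$$
Let $\bar\tau_R=\tau_R$ if $0\notin\mathcal T_R$, and $\bar\tau_R\equiv0$ otherwise. The hard potential is
$$
W=U_1(x_1)+\sum_{\ell=2}^R\Big[\kappa|x_\ell|^2-\tau_{\ell-1}(x_{\ell-1})\,G_\ell(x_\ell)\Big]+\frac{z^2}2-s\,\bar\tau_R(x_R)\,h(z).
$$
Thus each level after the first is visible only through the gate of the previous one.

The dimension is at most $1+2kK_1$, which is at most $d$ under the hypothesis of either theorem. Fill the remaining coordinates with independent standard Gaussians. By construction, $W(0)=0$ and $\nabla W(0)=0$.

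**Conditioning.** We have $\kappa|x_\ell|^2/2\le D_\ell\le\kappa|x_\ell|^2$ and $|\nabla D_\ell|\le2\kappa|x_\ell|$. Hence $|\nabla D_\ell|^2\le24\kappa A_\ell$ wherever $D_\ell\le3A_\ell$. It follows that $0\le G_\ell\le3A_\ell$ and $|\nabla G_\ell|^2\le24\kappa A_\ell$ everywhere.

At a fixed gate value $\tau\in[0,1]$, the Hessian of bracket $\ell$ in $x_\ell$ is
$$
(1-\tau\rho')\,2\kappa I+\tau\rho'\,\nabla^2U_\ell+\frac{\tau|\rho''|}{A_\ell}\nabla D_\ell\nabla D_\ell^\top.
$$
This lies between $I$ and $26\kappa I$.

The other Hessian terms of the bracket involve derivatives of the gate. By Lemma A.5 and (7), their total norm is at most
$$
CA_\ell/n_{\ell-1}+C\sqrt{\kappa A_\ell/n_{\ell-1}}\le1/8.
$$
They act only on $(x_{\ell-1},x_\ell)$. Grouping even and odd $\ell$ shows that their sum over $\ell$ has norm at most $1/4$.

The Hessian of $\bar\tau_Rh$ has norm at most $\eta/2+C\Lambda/n_R+C/\sqrt{n_R}\le\eta$. Therefore $W\in\mathcal V_d(1-\eta,\kappa+\eta)$ when $R=1$, and $W\in\mathcal V_d(1/2,30\kappa)$ for all $R$ when $\eta=1/4$. The same holds if some gates are replaced by $0$.

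**The posterior opens every gate.** Let $\ell\ge2$. Condition the posterior on $x_1,\dots,x_{\ell-1}$, with $\tau_{\ell-1}=1$. The density of $x_\ell$ is then proportional to $e^{-\tilde U_\ell}Z_\ell(\tau_\ell)$. Here $\tilde U_\ell=\kappa|x_\ell|^2-G_\ell$, and $Z_\ell$ is the integral over the later variables. For $\ell=1$ the same holds with $\tilde U_1=U_1$.

Since $\rho(u)\le u$, we have $\tilde U_\ell\ge U_\ell$, with equality on the ball $|x_\ell|^2\le2kK_\ell$. The law $\Pi_\ell\propto e^{-U_\ell}$ is $1$-strongly log-concave with mode $0$. Its second moment is at most $kK_\ell$, so it gives the ball probability at least $1/2$. The law proportional to $e^{-\tilde U_\ell}$ is therefore at most $2\Pi_\ell$.

The oscillation of $\log Z_\ell$ is at most $3A_{\ell+1}$ for $\ell<R$, and at most $6\Lambda$ for $\ell=R$. By (7), both are at most $n_\ell/256$. The conditional probability of $\tau_\ell\ne1$ is thus at most $2e^{n_\ell/256}\Pi_\ell(\tau_\ell\ne1)$.

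Sum over the first level whose gate differs from $1$, and apply Lemma A.5. The same lemma, applied to the constant output $0$, bounds the probability of $0\in\mathcal T_R$. We obtain
$$
\zeta=\mathbb E\,\pi(\bar\tau_R\ne1)\le e^{-n_R/8}+\sum_{\ell=1}^R2e^{-n_\ell/256}\le0.01.
$$

**The method passes at most one level per stage.** Let $W^{(j)}$ be $W$ with the gates of levels $j,\dots,R$ replaced by $0$. It depends only on levels $1,\dots,j$, and not on $s$. Consider the *ideal run*, in which stage $j$ is answered using $W^{(j)}$. Its record before stage $j$ depends only on the seed and on the levels below $j$.

Fix the seed and those levels, and run a listed sampler of stage $j$ on $W^{(j)}$. One epoch of $W^{(j)}$ can be computed from one answer per copy in level $j$. The listed sampler is therefore a joint $T$-epoch sampler for level $j$. Its output is independent of each level $\ell>j$, so for those levels it is a joint sampler with no epochs.

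By Lemma A.5, for each $\ell\ge j$ its output has $x_\ell\in\mathcal T_\ell$ with probability at most $e^{-n_\ell/8}$. The probability that this happens for some stage $j$, some listed sampler and some $\ell\ge j$ is at most
$$
\zeta'=R^2e^{B-n_R/8}\le0.01.
$$

Suppose it does not happen. We show by induction that the ideal run through stage $j$ equals the actual run on each of $W^{(j)},\dots,W^{(R)}$ and $W$. By the previous step, the ideal run through stage $j$ is an actual run on $W^{(j)}$, so its stage-$j$ queries are listed outputs. At these points the gates of levels $\ell\ge j$ vanish together with their gradients. All the potentials just named therefore give the same answers, which completes the induction.

So the true estimate equals the ideal one, which is independent of $s$, outside an event of probability at most $\zeta'$. Inequality (6) gives error at least $0.91$. ∎

### A.7 Proof relating to Corollaries 3.3 and 4.2

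We use the following result of [15]. There is a universal $\varepsilon_0\in(0,1)$ such that, for $\kappa\ge C$, sampling every $\mathcal N(0,A^{-1})$ on $\mathbb R^k$ with $I\preceq A\preceq\kappa I$ to total variation $\varepsilon_0$ requires at least $c\min\{\sqrt\kappa,k\}$ epochs. If $k\ge\kappa^6$, it requires at least $c\sqrt\kappa\log k$ epochs. By rescaling, the same bounds hold, with other constants, on $\mathcal A=\{2I\preceq A\preceq\kappa I/2\}$.

**From worst case to a model.** Let $T$ be below the relevant bound. Let $E$ be a random symmetric matrix which has a density, and is so small that $\|E\|\le1$ and $\mathrm{TV}(\pi_A,\pi_{A+E})\le\varepsilon_0/4$ on $\mathcal A$. For a sampler $\mu$, put
$$
f_\mu(A)=\mathbb E\,\mathrm{TV}(\pi_{A+E},\mu_{A+E}).
$$
These functions are equicontinuous, because translation is continuous in $L^1$. Choose a finite net of $\mathcal A$ which determines all of them to within $\varepsilon_0/4$.

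Suppose that, for every law of $A$ on the net, the model $A+E$ had $e_{\sf TV}(T)\le\varepsilon_0/4$. By finite-dimensional minimax and convexity of total variation, some mixture of samplers would have $f_\mu\le\varepsilon_0/2$ on the net. Then $f_\mu\le3\varepsilon_0/4$ on $\mathcal A$. An algorithm can draw $E$ itself and simulate epochs of $A+E$. It would achieve accuracy $\varepsilon_0$ on all of $\mathcal A$, a contradiction.

Hence some Gaussian model in $\mathcal V_k(1,\kappa)$ has $e_{\sf TV}(T)>\varepsilon_0/4$.

**Corollary 3.3(1).** Apply Theorem 3.2 to this model with $K=\lfloor d/k\rfloor$, and fill the remaining coordinates with standard Gaussians.

**Corollary 4.2.** Let $k\ge\kappa^6$. Pinsker's inequality gives $\mathrm{TV}(\pi_A,\pi_A*\gamma_\sigma)\le\sigma^2\kappa\sqrt k$. Take $\sigma^2=\varepsilon_0/(8\kappa\sqrt k)$ in (3). Since $\sigma^2f_\omega\in\mathcal G(1,1)$,
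$$
e_{\sf sm}(T)>\sigma^2\varepsilon_0/8\ge\varepsilon_0^2/(64k)\qquad\text{for }T<c\sqrt\kappa\log k.
$$
Apply Theorem 4.1 with $\eta=1/2$, $\varepsilon=\varepsilon_0^2/(64k)$ and $k=\lfloor(cd/(B+1))^{1/3}\rfloor$.

**Corollary 3.3(2).** The function $\lambda^{-1/2}$ is analytic and bounded by $\sqrt2$ inside the ellipse with foci $1,\kappa$ which passes through $1/2$. For $\delta\le1/2$, Bernstein's approximation theorem gives a polynomial $q$ of degree at most $C\sqrt\kappa\log(\kappa/\delta)$ with $|\lambda q(\lambda)^2-1|\le\delta$ on $[1,\kappa]$.

Each worker outputs $\theta=q(A)\xi$, with $\xi\sim\mathcal N(0,I)$ and weight $\exp(|\xi|^2/2-V(\theta))$. This weight is exact up to a common constant. The Gaussian relative entropy formula gives $\mathrm{KL}(\pi\|\mu)\le2\delta^2d$. Take $\delta^2=c\log P/d$ and apply Lemma A.6. ∎

### A.8 Proof relating to Proposition 4.4 and Corollary 4.5

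**The sampler.** Put $D=V-|x|^2/2$ and $V_j=|x|^2/2+jD/J$, and write $\pi_j=e^{-V_j}/Z_j$. Let $\Phi_j$ consist of $J^2$ leapfrog steps for $V_j$, of total duration $1/(2\sqrt\kappa)$. Draw independent standard Gaussians $x_0,p_1,\dots,p_J$, and set $(x_j,p'_j)=\Phi_j(x_{j-1},p_j)$.

The map $(x_0,p_{1:J})\mapsto(x_J,p'_{1:J})$ is a volume-preserving bijection. Let $\mathbb Q$ be the law under which $x_J\sim\pi$ and the $p'_j$ are independent standard Gaussians, independent of $x_J$. Its density ratio $w$ with respect to the sampler satisfies
$$
\log w=\sum_{j=1}^J\Big[-\frac{D(x_{j-1})}J-\log\frac{Z_j}{Z_{j-1}}-\Delta_j\Big],
$$
where $\Delta_j$ is the change of $V_j(x)+|p|^2/2$ under $\Phi_j$. Thus $w$ is computable up to a constant. Jensen's inequality gives $-\log(Z_j/Z_{j-1})\le\pi_{j-1}(D)/J$, so
$$
\mathbb E_{\mathbb Q}\log w\le\max_j\big|\pi_j(D)-\mathbb E_{\mathbb Q}D(x_j)\big|+\sum_j\mathbb E_{\mathbb Q}|\Delta_j|. \tag{8}
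$$

**Three standard estimates.**

- In the variables $y=(\sqrt\kappa x,p)$, with time multiplied by $\sqrt\kappa$, the Hamiltonian vector field is $1$-Lipschitz and vanishes at $0$. By Grönwall's inequality, $\Phi_j$ differs from the exact flow by at most $C|y|/J^2$. Its energy error is therefore at most $C|y|^2/J^2$.
- For two initial positions with a common momentum, the exact flow of duration $1/(2\sqrt\kappa)$ contracts distances by the factor $1-1/(32\kappa)$ [27]. This extends to Lipschitz gradients by mollification.
- The Talagrand and log-Sobolev inequalities for $1$-strongly log-concave laws give $W_2(\pi_j,\pi_{j-1})\le\|\nabla D\|_{L^2(\pi_j)}/J\le\kappa\sqrt d/J$.

**The relative entropy.** Under $\mathbb Q$, reversibility shows that $x_{j-1}$ is the position component of $\Phi_j(x_j,-p'_j)$, with $p'_j$ independent of $x_j$. Put $e_j=W_2(\mathrm{Law}_{\mathbb Q}(x_j),\pi_j)/\sqrt d$, so that $e_J=0$.

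As long as $e_j\le1$, we have $\mathbb E_{\mathbb Q}[\kappa|x_j|^2+|p'_j|^2]\le5\kappa d$. The exact flow with a fresh momentum preserves $\pi_j$, so the three estimates give
$$
e_{j-1}\le\Big(1-\frac1{32\kappa}\Big)e_j+\frac C{J^2}+\frac\kappa J.
$$
By downward induction, $e_j\le C\kappa^2/J\le1$ for all $j$.

Since $|D(x)-D(x')|\le\kappa(|x|+|x'|)|x-x'|$, the first term of (8) is at most $C\kappa^3d/J$. The second is at most $J\cdot C\kappa d/J^2$. Lemma A.6 now proves Proposition 4.4.

**Corollary 4.5.** For sufficiency, rescale the class to $\mathcal V_d(1,120)$. If $\log P\ge ad$ for a fixed $a>0$, Proposition 4.4 with a large constant $J=J(a)$ gives error at most $1/4$ for all large $d$.

For necessity, consider the model on $\mathbb R$ which is uniform on $\{\theta^2/2,\theta^2\}$. A sampler with no epochs has the same output law in both cases. The test functions $\pm\cos\theta$ give
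$$
e_{\sf sm}(0)\ge\tfrac12\big(e^{-1/4}-e^{-1/2}\big)>0.08.
$$
Apply Theorem 4.3 with $k=1$, $\kappa=2$, $\varepsilon=0.08$, $T=0$ and $B=\log P$. It shows that $R$ rounds of $P$ freely communicating workers have error at least $0.9$ whenever $d\ge C^R(1+\log P)$. A bounded number of rounds therefore forces $\liminf_d d^{-1}\log P>0$. ∎
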